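# Sawtooth MCMC Filtering: The Cost of Monotone Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Decayed MCMC estimates the current state of a partially observed Markov process by Gibbs sampling the state trajectory, visiting each time slice less often the older it is. We ask whether this monotone preference is right. We judge a decay function by the number of steps it needs to reach error $\epsilon$, for every history length, on every model whose single-site conditionals are within total variation distance $\eta<1$ of one another. For $\eta$ close to 1, inverse polynomial decay admits no finite bound, and every monotone decay needs at least $\epsilon^{-c/\log\log(1/\epsilon)}$ steps. In contrast, a single non-monotone decay needs only $O(\log^{2+\delta}(1/\epsilon))$ steps, for every $\eta<1$ and on general state spaces. We determine exactly which rates can be attained. We also show that a bounded periodic change in the selection probabilities of an ordinary Gibbs sampler on $T$ variables can reduce its mixing time from more than $2^T$ to $O(T\log T)$.

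## 1 Introduction

Suppose that a Markov process $X_t$ is seen through observations $y_1,\ldots,y_T$, and that we want to sample from the belief state $P(X_T|y_{1:T})$. The *decayed MCMC* algorithm of Marthi, Pasula, Russell and Peres [2002] stores a complete trajectory. At each step it picks a time slice and resamples it given its two neighbours and its observation. The $k$th most recent slice is picked with probability proportional to a *decay function* $g(k)$. For discrete models and $g(k)\propto k^{-1-\delta}$, Marthi *et al.* bound the number of steps needed independently of $T$. They express the difficulty of a model through a *mixing parameter* $\eta$, the largest effect that the neighbours of a slice can have on its conditional distribution.

Every decay function that they consider is non-increasing, on the reasonable ground that older slices matter less. This paper asks whether anything is lost by that restriction. We look for the best guarantee that a decay function can give in terms of $\eta$ alone. Such a guarantee is free of the number of state variables and of the smallest transition probability, and it applies to continuous states.

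Our main finding is that the loss is almost exponential. A suitable *sawtooth* decay, which differs from $k^{-1-\delta}$ only by a factor $k^{o(1)}$, reaches error $\epsilon$ in $C(\eta,\delta)\log^{2+\delta}(1/\epsilon)$ steps for every $\eta<1$. When $\eta$ is close to 1, the best monotone decay needs $\exp\big((\log(1/\epsilon))^{1+o(1)}\big)$ steps, and $k^{-1-\delta}$ itself gives no guarantee at all. That last failure occurs for a process whose states two steps apart are exactly independent. The sampler can therefore remember its initial trajectory for arbitrarily long, even though the process forgets its past in two steps.

Section 2 reviews related work, and Section 3 defines the problem and compares the decay functions. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 discusses what remains open.

## 2 Convergence results for Gibbs samplers

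The simplest analyses use Dobrushin's condition; see Rebeschini and van Handel [2014] for general versions. The resulting bounds do not depend on the state space. However, each slice has two neighbours, so the mixing parameter guarantees the condition only when $\eta<1/2$.

A second approach uses the rapid mixing of one-dimensional spin systems with bounded interactions [Holley and Stroock, 1989]. Marthi *et al.* take this route, through a logarithmic Sobolev inequality, and the smallest probabilities in the model enter their constants. Analyses of particle Gibbs samplers allow general state spaces but assume upper and lower bounds on densities [Singh *et al.*, 2017; Karjalainen *et al.*, 2023]. Our upper bounds need no such assumption. Our lower bounds do not contradict convergence for a fixed finite model with positive probabilities. They show that the constant in that result cannot be a function of $\eta$, $\delta$ and $\epsilon$ alone.

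A third line of work asks how much the schedule matters. Random and systematic scans can differ by polynomial factors [He *et al.*, 2016; Gaitonde and Mossel, 2024]. Omitting updates cannot help a monotone spin system started from its top state [Peres and Winkler, 2013], but it can help other systems [Holroyd, 2011]. A bounded change of weights alters the spectral gap by a bounded factor, yet it can alter the mixing time of a random walk on $n$ vertices by a factor of order $\log n$ [Ding and Peres, 2013; Hermon and Peres, 2018]. In those examples the weights are designed for a particular graph. In our Theorem 4 only the selection probabilities of the sites change, and one choice works for every model with a given $\eta$.

We borrow several tools. Tracing disagreements along paths is standard [van den Berg and Maes, 1994]. Markov chains with two-step independence were studied by Aaronson *et al.* [1992], and the idea that information in a noisy circuit survives by directed percolation appears in Weinstein *et al.* [2023]. Lemma 4 uses the Lipschitz percolation argument of Dirr *et al.* [2010]. Joining favourable intervals across unfavourable ones, as we do in Lemma 6, is familiar from contact processes in random environments [Bramson *et al.*, 1991].

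## 3 Decay functions

### 3.1 The problem

We number the slices backwards and call them *sites*. Site $k$ holds $x_k=X_{T-k+1}$, so site 1 is the present. The state space may be any standard Borel space. Let $\pi$ be the posterior on trajectories. A model comes with kernels $Q_k(\cdot|x_{k-1},x_{k+1})$ giving the conditional law of $x_k$ under $\pi$, with one argument absent at either end. Its *mixing parameter* is the supremum of the total variation distance
$$\|Q_k(\cdot|a,b)-Q_k(\cdot|a',b')\|$$
over sites, evidence sequences and neighbouring values. For finite models with positive probabilities this is the parameter of Marthi *et al.*, since the end conditionals are mixtures of interior ones.

A decay function is a positive sequence with $\sum_{k\ge1}g(k)=1$. One step of the sampler picks $k\le T$ with probability proportional to $g(k)$ and redraws $x_k$ from $Q_k$. Let $\Delta^s$ be the distance from $\pi$ after $s$ steps, from the worst initial trajectory. Let $\Delta_m^s$ be the same quantity for the marginal at site 1.

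We define $\tau_g(\eta,\epsilon)$ as the least $s$ such that $\Delta_m^s\le\epsilon$ for all models with mixing parameter at most $\eta$, all $T$, and all evidence. It is infinite if there is no such $s$. Our upper bounds also hold at every later step. Our lower bounds on $\tau_g$ hold even if only finite models with positive transition probabilities are allowed.

### 3.2 The shape of the decay

The following summary applies when $\eta_0\le\eta<1$, for an absolute constant $\eta_0$, and $\epsilon$ is small.

**Gentle monotone decay**: $g$ non-increasing and $\log(1/g(k))=o(k/\log k)$.
This includes inverse polynomials and stretched exponentials. Here $\tau_g(\eta,\epsilon)=\infty$ (Theorem 3). Each update has a fixed chance of erasing what a site remembers. But among sites with similar rates, information has so many possible routes that some route avoids every erasure.

**Arbitrary monotone decay**:
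A steep drop in $g$ blocks these routes, but a monotone function pays for each drop at all older sites. We always have $\tau_g\ge\epsilon^{-c/\log\log(1/\epsilon)}$ (Theorem 3). The choice $g(k)\propto(k!)^{-2}$ achieves $\epsilon^{-C\log\log(1/\epsilon)}$ (Corollary 1).

**Sawtooth decay**:
If $g$ climbs back after each drop, the drops are almost free. Let $F(x)/x$ be non-decreasing. Some decay function achieves $\tau_g\le CF(C\log(1/\epsilon))$ if and only if $\sum_j j/F(j)<\infty$ (Theorems 1 and 2). Thus $F(x)=x^2\log^{2}(2x)$ is attainable and $F(x)=x^2\log(2x)$ is not. The decay function can be chosen without knowing $\eta$.

## 4 An upper bound

Put $p=1-\eta$. In this section $c$ and $C$ denote positive constants that may depend on $p$ and may change from line to line.

### 4.1 Disagreement paths

Run two copies of the sampler with the same choices of sites, one from an arbitrary trajectory and one from $\pi$. At each step the two conditional laws have a common part of mass at least $p$. We can therefore declare each step a *reset* with probability $p$, independently, and couple the copies so that the new values agree if the step is a reset or if the neighbours agree.

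We read the steps from last to first and place them in continuous time. Site $k$ then carries an independent Poisson process of *marks* with rate $g(k)$. Each mark is a reset with probability $p$ and is *open* otherwise. A *path* waits at a site until it meets a mark there. A reset kills it. At an open mark it may stay or jump to a neighbouring site.

A final disagreement at site 1 can be traced along a path that starts there at time 0 and survives the first $s$ marks in $[1,T]$. Let $\Gamma$ be an upper bound on the total rate of these sites; for a decay function we take $\Gamma=1$. The Poisson tail bound gives, for $s\ge4\Gamma t$,
$$\Delta_m^s\le P(\text{some path from site 1 is alive at time }t)+e^{-\Gamma t}.\tag{1}$$
The same bound holds for $\Delta^s$ if paths may start anywhere in $[1,T]$. Allowing paths to use all sites $k\ge1$ only increases the right side.

### 4.2 Ramps

We first show that a path has difficulty moving through sites whose rates drop steeply. Consider sites $1,2,\ldots$ with rates $\gamma_i\ge2\gamma_{i+1}$, and kill paths that jump to site 0. Define two events:

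- $B_i$: no path stays in $[1,i-1]$ throughout the time interval $[0,1/(2\gamma_i)]$.
- $E_i$: site $i$ has no open mark in $[0,1/\gamma_i]$, and has a reset in the second half of that interval.

The $E_i$ are independent, and $P(E_i)\ge e^{-1}(1-e^{-p/2})\ge p/8$. Put $q_i=P(B_i)$, so that $q_1=1$.

**Lemma 1** *On $B_i\cap E_i$, every path starting in $[1,i]$ at time 0 is killed by time $1/\gamma_i$ without reaching site $i+1$. Moreover,*
$$1-q_{i+1}\le(1-pq_i/8)^{\lfloor\gamma_i/(2\gamma_{i+1})\rfloor}.$$

**Proof:** On $E_i$ no path can leave site $i$ before time $1/\gamma_i$. If $B_i$ also holds, any path still alive at time $1/(2\gamma_i)$ is at site $i$, where the reset kills it.

The event $B_i$ depends only on sites below $i$, so $P(B_i\cap E_i)\ge pq_i/8$. The interval $[0,1/(2\gamma_{i+1})]$ contains $\lfloor\gamma_i/(2\gamma_{i+1})\rfloor$ disjoint intervals of length $1/\gamma_i$. A translate of $B_i\cap E_i$ in any one of them implies $B_{i+1}$. ■

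**Corollary 1** *If $g(k)\propto(k!)^{-2}$, then $\tau_g(\eta,\epsilon)\le\epsilon^{-C\log\log(1/\epsilon)}$ for every $\eta<1$ and all small $\epsilon$.*

**Proof:** By Lemma 1, all $q_i$ are positive and $q_{i+1}\ge\min(1/2,2q_i)$ for large $i$. Hence $q_i\ge1/2$ eventually, and then $1-q_i\le e^{-ci^2}$. Apply the lemma at the sites $m<i\le2m$. For large $m$, a path from site 1 survives to time $1/g(2m)=e^{O(m\log m)}$ with probability at most $(1-p/8)^m+me^{-cm^2}$. Take $m=\lceil C\log(1/\epsilon)\rceil$ in (1). ■

A *ramp* of order $m$ and base $w$ consists of $m$ consecutive sites with rates
$$w(2m)^m,\ w(2m)^{m-1},\ \ldots,\ w(2m),$$
listed from its fast end to its slow end. It may face either way. Put $\beta=(1-p/16)^m$. If $\beta\le1/2$, Lemma 1 gives $q_i\ge1-\beta$ by induction.

Let $G$ be the event that some path starting at the fast end at time 0 first leaves the ramp through the slow end. By Lemma 1,
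$$P(G)\le(1-p/8)^m+m\beta\longrightarrow0\qquad(m\to\infty).\tag{2}$$
Let the *clearing time* $\Theta$ be the longest time for which a path starting in the ramp at time 0 can stay in it. Applying Lemma 1 with $i=m$ in successive intervals gives $P(\Theta>j/(2mw))\le(1-p/16)^j$. Hence
$$E\,e^{2w\Theta}\longrightarrow1\qquad(m\to\infty).\tag{3}$$
Both limits are uniform in $w$.

### 4.3 The sawtooth dynamics

Take a positive non-increasing sequence $w_j$ and positive integers $m_j$. We divide the sites into consecutive *teeth*. Tooth $j$ consists of one site of rate $w_j$, called *post* $j$, followed by a ramp of order $m_j$ and base $w_j$. This ramp lies between posts $j$ and $j+1$. We place its fast end next to whichever of these two posts has an odd number. By (2), a path leaving an odd post is unlikely to reach another post.

**Lemma 2** *There are constants $m_*$ and $C$, depending only on $p$, with the following property. Suppose $m_j\ge m_*$ for $a\le j\le n$. Let $P_t(j,l)$ be the probability that some path confined to teeth $a,\ldots,n$ goes from tooth $j$ at time 0 to tooth $l$ at time $t$. Then, for $1\le\lambda\le4$,*
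$$\sum_l\lambda^lP_t(j,l)\le C\lambda^je^{-pw_nt/4},\qquad\int_0^\infty P_t(j,l)\,dt\le\frac{C\,4^{j-l}}{w_{l+2}}.$$

**Proof:** Fix $0\le\kappa\le pw_n/4$. Call an open mark at a post a *node*. A later node is a *child* of the node $u$ if some path joins $u$ to it without meeting any other mark of a post. If $u$ is at post $z$, its children are at posts $z'\in\{z-1,z,z+1\}$.

Shift time so that $u$ occurs at time 0, and fix $z'$. Let $\Theta$ be the largest clearing time among the ramps adjacent to both $z$ and $z'$. There are at most two such ramps, their bases are at least $w_{z'}$, and their marks are independent of those of the posts.

A path leading to a child at $z'$ after time $\Theta$ must already be at $z'$ at time $\Theta$. That child must therefore be the first mark at $z'$ after $\Theta$, and the mark must be open. Writing $t'$ for the time of a child, we get
$$E\sum_{\text{children at }z'}e^{\kappa t'}\le w_{z'}E[\Theta e^{\kappa\Theta}]+\frac{1-p}{1-p/4}\,E[e^{\kappa\Theta}].$$
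If $z$ is odd and $z'\ne z$, the last expectation may be restricted to the event $G$ for the intervening ramp. Now use (2), (3) and $xe^x\le e^{2x}-1$. As $m_*\to\infty$, the bound is at most $1-3p/4+o(1)$ in every case, and it is $o(1)$ when $z$ is odd and $z'\ne z$.

Give post $z$ the weight $v(z)=\lambda^z$ if $z$ is even, and $v(z)=(p/40)\lambda^z$ if $z$ is odd. For large $m_*$ and either parity,
$$E\sum_{\text{children}}e^{\kappa t'}v(z')\le\Big(1-\frac{3p}4+\frac{p}{40}\big(\lambda+\lambda^{-1}\big)+o(1)\Big)v(z)\le\Big(1-\frac p2\Big)v(z).$$
The same calculation bounds the corresponding sum over the first nodes met by paths from tooth $j$ by $C\lambda^j$. Whether a node is a child of $u$ is determined by the marks up to that node. We can thus apply the strong Markov property and sum over generations:
$$E\sum_{\text{nodes }(z,t')\text{ reached from tooth }j}e^{\kappa t'}\lambda^z\le C\lambda^j.\tag{4}$$

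It remains to account for the time after the last node. Let $Z$ be the longest time for which a path from a node at post $z$ can live without meeting another mark of a post. During this time it stays in teeth $z-1,z,z+1$. The variable $Z$ is at most the larger of two clearing times plus the subsequent waiting times at three posts. Hence $Ee^{\kappa Z}\le C$ and $EZ\le C/w_{z+1}$. The same estimates, with $z=j$, cover paths that have not yet met a node.

Combining (4) with $P(Z\ge t-t')\le Ce^{-\kappa(t-t')}$ gives the first claim. Taking $\kappa=0$ and $\lambda=4$ in (4) and using the bound on $EZ$ gives the second. ■

### 4.4 One decay function for all models

If $\eta$ were known, we could take $m_j=m_*$ throughout. To cover every $\eta$ we let $m_j$ grow slowly. This leaves finitely many teeth to which Lemma 2 does not apply, and we handle these with a drift argument.

**Theorem 1** *Let $F:[1,\infty)\to(0,\infty)$ have $F(x)/x$ non-decreasing and $\sum_j j/F(j)<\infty$. There is a decay function $g$ such that, for every $\eta<1$ and some $C=C(\eta,F)$,*
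$$\tau_g(\eta,\epsilon)\le C\,F(C\log(1/\epsilon))\qquad\text{for all }\epsilon\le1/2.$$
*For $F(x)=x^{2+\delta}$ we may take $g(k)=k^{-1-\delta+o(1)}$.*

**Proof:** Let $w_j=\max(j/F(j),j^{-2})$. Choose $m_j\to\infty$ so slowly that $\sum_jw_jm_j(2m_j)^{m_j}<\infty$, and rescale the $w_j$ so that the sawtooth rates sum to 1. For $F(x)=x^{2+\delta}$ take instead $w_j\propto j^{-1-\delta}$ and $m_j=\lceil\log\log(j+2)\rceil$, which gives the stated form of $g$. In both cases $j/w_j\le CF(j)$, and $1/w_j$ grows at most polynomially.

Fix $a$ such that $m_j\ge m_*$ for $j\ge a$, and let $n>a$. Constants may now depend on $g$, but not on $n$. For the moment, kill paths that go beyond tooth $n$. The set $A_t$ of sites occupied at time $t$ by paths from site 1 is a Markov process. Let $V_t=2^l$, where $l$ is the highest tooth that meets $A_t$, and let $V_t=0$ if $A_t$ is empty.

Put $t_*=C_1/w_n$, and consider a path over a time interval of this length that ends in a tooth $l>a$. Either it stays in teeth $a,\ldots,n$ throughout, or it does so from some open mark of post $a$ onwards. By Lemma 2,
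$$E[V_{t+t_*}|A_t]\le2^a+Ce^{-pC_1/4}V_t+Cw_a\sum_{l>a}\frac{2^l4^{a-l}}{w_{l+2}}\le\frac{V_t}4+C_2$$
for large $C_1\ge1$.

If $V_t\le4C_2$, then $A_t$ lies in a fixed finite set of sites. With probability at least some $b>0$, each of those sites receives a reset and no open mark in the next unit of time, and then $V_{t+t_*}=0$.

Let $C_3=2C_2/b$ and $\tilde V_t=V_t+C_3\mathbf 1\{V_t>0\}$. The conditional mean of $\tilde V_{t+t_*}$ is at most $V_t/4+C_3(1-b/2)$ when $0<V_t\le4C_2$. It is at most $V_t/2+C_3$ when $V_t>4C_2$. In both cases it is at most $e^{-c}\tilde V_t$. Therefore $P(V_{nt_*}>0)\le Ce^{-cn}$.

A path that goes beyond tooth $n$ must travel from an open mark of post $a$ to an open mark of post $n$ within teeth $a,\ldots,n$. By Lemma 2, the probability that this happens by time $nt_*$ is at most
$$w_ant_*\cdot w_n\int_0^\infty P_t(a,n)\,dt\le Ce^{-cn}.$$
Now (1) gives $\Delta_m^s\le Ce^{-cn}$ for all $s\ge4nt_*$. Since $nt_*\le CF(n)$, taking $n=\lceil C\log(1/\epsilon)\rceil$ completes the proof. ■

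## 5 Lower bounds

In this section $c$ and $C$ are absolute unless stated otherwise. All the processes are stationary, and their observations are uninformative.

### 5.1 Arbitrary decay

A two-state chain shows that the summability condition in Theorem 1 is necessary.

**Theorem 2** *For every decay function $g$ and every $k\le\frac12\log(1/\epsilon)$,*
$$\tau_g(4/5,\epsilon)\ge\frac{g(1)\log(1/\epsilon)}{4g(k)}.\tag{5}$$
*Consequently, if $F(x)/x$ is non-decreasing and the bound of Theorem 1 holds for some $g$ and some $\eta\ge4/5$, then $\sum_jj/F(j)<\infty$.*

**Proof:** Take the chain on $\{\pm1\}$ that changes sign with probability $1/4$. The conditional mean of $x_i$ is $\frac25(x_{i-1}+x_{i+1})$ at an interior site, and half the neighbouring value at an end. The mixing parameter is $4/5$.

Let $T>k$ and start with every site equal to 1. Given the updated sites, expand the mean of $x_1$ from the last step to the first. The result is a sum of positive terms, one for each walk that moves to a neighbour whenever its current site is updated. Each move contributes a factor of at least $2/5$.

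Keep only the walk that goes straight to $k$ and then alternates between $k$ and $k+1$. It makes at most $k-1+2U$ moves, where $U$ is the number of updates of site $k$. Since $EU\le sg(k)/g(1)$, Jensen's inequality gives
$$\Delta_m^s\ge\tfrac12E(2/5)^{k-1+2U}\ge\exp\big(-k-2sg(k)/g(1)\big).$$
This proves (5).

With $\epsilon=e^{-2k}$, the bound of Theorem 1 now gives $g(k)\ge c'k/F(C'k)$ for constants $c',C'$ independent of $k$. Since $g$ is summable and $x/F(x)$ is non-increasing, the integral test gives the last claim. ■

### 5.2 A process that forgets in two steps

Let $\mu$ be uniform on $\mathbb Z_5$, and put $\phi(x)=2\cos(2\pi x/5)$ and $\psi(x)=2\cos(4\pi x/5)$. These functions have mean zero and satisfy
$$\phi^2=2+\psi,\qquad\psi^2=2+\phi,\qquad\phi\psi=\phi+\psi.\tag{6}$$
The positive function $K(a,b)=1+\phi(a)\psi(b)/4$ is a probability density in each argument. Since $\phi\psi$ has mean zero,
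$$\int K(a,x)K(x,b)\,\mu(dx)=1.\tag{7}$$

The model $M_d$ has $d$ state variables in $\mathbb Z_5$. With probability $1-r$ they move independently according to $K$. With probability $r$ they are all redrawn from $\mu$. The absolute constant $r>0$ will be fixed in Lemma 4. The transition density from $b$ to $a$ is
$$W(a,b)=(1-r)\prod_{i=1}^dK(a^i,b^i)+r.$$
By (7), states two steps apart are independent, and the conditional density of $x_k$ is $W(x_{k-1},x_k)W(x_k,x_{k+1})$.

Expanding this product gives a simple description of a Gibbs step. Each of the two neighbours is *kept* with probability $1-r$, independently. The $d$ coordinates are then drawn independently, each from the product of its $K$-factors for the kept neighbours. By (7), no normalisation is needed. Call the step *good* if both coins say to keep, and *bad* otherwise; at an end site we still toss both coins. With probability $r^2$ neither neighbour is kept, so the mixing parameter is at most $1-r^2$ for every $d$.

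The same description defines a model $M_\infty$ on the compact space $\mathbb Z_5^{\mathbb N}$. Its update kernels are weakly continuous. They are conditional laws because this is true of every projection onto finitely many coordinates.

Given the updated sites and the coins, the coordinates evolve independently. Consider one of them, and write $\phi_k$ and $\psi_k$ for the two functions evaluated at site $k$. By (6), taking the expectation over a good update of site $k$ makes the replacements
$$\phi_k\mapsto\tfrac12\psi_{k+1}+\tfrac18\phi_{k-1}\psi_{k+1},\qquad\psi_k\mapsto\tfrac12\phi_{k-1}+\tfrac18\phi_{k-1}\psi_{k+1}.\tag{8}$$
If a neighbour is absent or is not kept, the terms involving it are deleted. All coefficients in (6) and (8) are nonnegative, so terms never cancel. It will therefore be enough to follow one term.

As before, we read the steps backwards as Poisson marks of rate $g(k)$, now labelled good or bad. *Bond* $e$ is the pair of sites $\{e,e+1\}$. A *gate* at site $k\ge2$ consists of six good marks that are consecutive among the marks of sites $k-2,\ldots,k+2$ and occur at
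$$k-1,\quad k-1,\quad k+1,\quad k,\quad k-1,\quad k+1$$
in that order. A *route* on $[t,t']$ is a trajectory on the bonds that never sees a bad mark at an end of its current bond. It may move between bonds $k-1$ and $k$, in either direction, at the last mark of any gate at $k$ lying in $(t,t']$. It makes no other moves.

**Lemma 3** *Start $M_d$ from the zero trajectory, and condition on the marks and coins. If a route starts on bond $e$ at time 0 and lasts through the first $s$ marks, then after $s$ steps the variables $\phi(x_e^i)$, $i\le d$, are i.i.d. with mean at least $8^{-s}$. In particular, if such a route exists for $e=1$ with probability $\alpha$, then*
$$\Delta_m^s\ge\alpha-2\exp(-64^{-s}d/32),$$
*where the last term is zero for $d=\infty$.*

**Proof:** We first check that distinct gates at equal or adjacent sites occupy disjoint time intervals. Consider the time span of a gate at $k$. No other gate at $k$ can begin in it, because only its first mark is followed by the required repetition. No gate at $k-1$ can begin in it, because it contains no mark at $k-2$. No gate at $k+1$ can begin in it, because its only mark at $k$ is followed by one at $k-1$. Hence a route stays on one bond for the duration of each gate that it uses.

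Call the monomials $\phi_e$ and $\psi_{e+1}$ the *tokens* of bond $e$. Expand the mean of $\phi_e$ from the last step to the first. While the route stays on a bond, the linear terms in (8) turn a token of that bond into a token of that bond.

Now suppose that the route uses a gate at $k$. The first three marks turn any token of bond $k-1$ or $k$ into $\phi_k$ or $\psi_k$. The remaining three produce, in turn,
$$\phi_{k-1}\psi_{k+1},\qquad\psi_k\psi_{k+1},\qquad\psi_k\phi_k=\phi_k+\psi_k.$$
The last expression contains a token of each of the two bonds.

Each mark costs at most a factor 8, so the final expansion contains a token with coefficient at least $8^{-s}$. Every monomial is at least 1 on the zero trajectory, which proves the bound on the mean.

Under $\pi$, the variables $\phi(x_1^i)$ are i.i.d. with mean zero. To distinguish the two laws, test whether their average exceeds $8^{-s}/2$. Hoeffding's inequality gives the stated bound, and the law of large numbers gives the case $d=\infty$. ■

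For $M_\infty$ the starting point is not exceptional. Almost every trajectory under $\pi$ has infinitely many coordinates that vanish at all $T$ sites, and the same test can be applied to those coordinates.

### 5.3 Intervals with comparable rates

A route is *in* the interval $J=[a,b]$ if it uses only the bonds $a+1,\ldots,b-2$. Such routes depend only on the marks in $J$. We say that $J$ *fails* on a time interval if there is no route in $J$ on that interval. An interval with fewer than four sites always fails.

**Lemma 4** *There is an $r>0$ such that the following hold whenever the rates in $J$ lie in $[\gamma/2,\gamma]$.*

1. *$J$ fails on $[0,t]$ with probability at most $C(1+\gamma t)4^{-|J|}$.*
2. *If $|J|\ge4$, then with probability at least $1/2$ some route in $J$ that starts on its first bond at time 0 reaches its last bond by time $C|J|/\gamma$. The same holds in the opposite direction.*

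**Proof:** We may assume $|J|\ge4$. Number the available bonds $1,\ldots,n$, where $n=|J|-3$. Divide time into windows of length $A/\gamma$, numbered from 0. For $i\ge0$ and $1\le h\le n$, call the cell $(i,h)$ *passable* if, on window $i$, there are direct routes from bond $h$ to every available bond within distance 2, including $h$ itself. All other cells of $\mathbb Z^2$ are passable by convention.

A cell is passable if there are no bad marks nearby and each half of the window contains a gate at each of the at most four relevant sites. By taking $A$ large and then $r$ small, we can make this probability as close to 1 as we like. Each cell depends on at most eight consecutive sites in one window. Any $u$ distinct cells therefore include at least $u/8$ independent ones. We fix $A$ and $r$ so that any $u$ distinct cells are all impassable with probability at most $100^{-u}$.

Following Dirr *et al.* [2010], let $S$ be the set of cells that can be reached from height 0 by two kinds of step. We may step from $(i,h)$ to $(i,h+1)$ if the latter is impassable, and we may always step to $(i\pm1,h-1)$. Put $H(i)=1+\max\{h:(i,h)\in S\}$.

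If $H(i)>h\ge1$, some self-avoiding sequence of steps ends in column $i$ and has $u\ge h$ upward steps and fewer than $u$ downward steps. There are at most $9^u$ such sequences. Therefore
$$P(H(i)>h)\le\sum_{u\ge h}(9/100)^u\le4^{-h}.$$
By construction, $H(i)\ge1$, the cell $(i,H(i))$ is passable, and $|H(i+1)-H(i)|\le1$. A route can follow $H$ as long as $H\le n$. A union bound proves the first claim.

For the second, apply the same construction to the sheared array whose $(i,h)$ entry is the cell $(i,i+h)$. With probability at least $3/4$ we have $H(0)=1$. The positions $i+H(i)$ then start at 1, advance by 0, 1 or 2 in each window, and are at least $i+1$. A route can follow them until it reaches bond $n$, shortening its last move if necessary. Reversing the numbering of the bonds gives the opposite direction. ■

### 5.4 Monotone decay

Now let $g$ be non-increasing. The *drop* of $J=[a,b]$ is $D(J)=\log_2(g(a)/g(b))$. A *plateau* of $J$ is a maximal subinterval on which $\lfloor\log_2g\rfloor$ is constant. There are at most $D(J)+2$ plateaus, and Lemma 4 applies to each.

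To move between plateaus we use *forced moves*. A forced move across site $k$ succeeds if the next six marks among sites $k-2,\ldots,k+2$ form a gate and arrive within time $12/g(k)$. Its probability is at least $c\,(g(k+2)/g(k-2))^6$, where we put $g(0)=g(1)$. These ratios telescope. Hence $u$ successive forced moves across distinct sites of $[a+2,b-2]$ all succeed with probability at least
$$c^u\,2^{-24D(J)}.\tag{9}$$
When $a=1$, site 2 may also be included.

We say that $J$ is *crossed* in a time window if the window contains a route in $J$ from its first bond to its last, and another from its last bond to its first.

**Lemma 5** *Let $J=[a,b]$ with $4\le|J|\le N$, and put $R(J)=N^22^{C(D(J)+1)}$ for a large enough $C$.*

1. *$J$ is crossed in a given window of length $R(J)/g(a)$ with probability at least $1-2^{-N}$.*
2. *Suppose that two routes in $J$ both span a window in which $J$ is crossed. Then some route in $J$ follows the first before the window and the second after it.*

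**Proof:** Traverse each plateau with at least four sites by Lemma 4, and pass the remaining sites by forced moves. There are at most four forced moves per plateau. By (9) and the strong Markov property, this attempt succeeds with probability at least $2^{-C'(D(J)+1)}$. It takes time at most $C'N/g(b)=C'N2^{D(J)}/g(a)$. Independent repetitions in each direction prove the first claim.

For the second claim, we can switch between two routes whenever they share a bond. We can also switch when they exchange places at a gate, by declining to use the gate. Call either event a meeting. No two gates end at the same time, so routes cannot change order without meeting.

If the given routes meet in the window, we switch there. Otherwise the first stays on one side of the second. The crossing that starts on that side meets the first route and then the second, and we switch twice. ■

The next lemma shows that the plateaus together hold information almost as well as a single plateau of the same total length.

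**Lemma 6** *Let $N\ge2$ and $D=D([1,N])$. For $t\ge1/g(1)$,*
$$P([1,N]\text{ fails on }[0,t])\le t\,g(1)\,2^{-N+C(D+1)\log N}.$$

**Proof:** For $J=[a,b]\subseteq[1,N]$, put
$$\omega(J)=\sup_{t\ge1/g(a)}\frac{P(J\text{ fails on }[0,t])}{t\,g(a)},\qquad\Lambda(J)=\max\big(1,2^{|J|}\omega(J)\big).$$
Lemma 4 gives $\Lambda\le C$ for a plateau.

Split $J$ into adjacent intervals $J_1$ and $J_2$. Cover $[0,t]$ by at most $2tg(a)$ windows of length $R/g(a)$, where $R=R(J)$. Suppose that $J$ is crossed in each window. Suppose also that, on the union of each window with the next, at least one of $J_1$ and $J_2$ does not fail. Then Lemma 5 joins these routes into a route on $[0,t]$.

A double window is longer than $1/g(b)$, so $J_i$ fails on it with probability at most $2R\,\omega(J_i)$. The two failures are independent. Hence
$$\omega(J)\le8R^2\omega(J_1)\omega(J_2)+2^{1-N},$$
and so
$$\Lambda(J)\le10R(J)^2\Lambda(J_1)\Lambda(J_2).$$
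The last inequality holds trivially when $|J|\le3$.

Apply it along a balanced binary tree whose leaves are the plateaus of $[1,N]$. The tree has at most $D+2$ leaves and depth at most $\lceil\log_2N\rceil$. The intervals at any one depth are disjoint, so their drops sum to at most $D$. It follows that $\log\Lambda([1,N])\le C(D+1)\log N$. ■

We can now prove the lower bound for monotone decay. Put $\eta_0=1-r^2/5$. This bounds the mixing parameters of $M_d$, of the two-state chain, and of their product.

**Theorem 3** *Let $g$ be a non-increasing decay function.*

1. *If $\log(1/g(k))=o(k/\log k)$, then $\tau_g(\eta_0,\epsilon)=\infty$ for all small $\epsilon$. Indeed, for the single model $M_\infty$, we have $\inf_s\sup_T\Delta_m^s>0$.*
2. *In every case, $\tau_g(\eta_0,\epsilon)\ge\epsilon^{-c/\log\log(1/\epsilon)}$ for all small $\epsilon$.*

**Proof:** For the first part, let $t_N=2^{N/2}$. Consider the event that $[1,N]$ is crossed in $[t_N,t_{N+1}]$ and does not fail on $[t_N,t_{N+2}]$. By Lemmas 5 and 6, its complement has probability at most $2^{-N/2+o(N)}$. So, for some $N_0$, these events hold for all $N\ge N_0$ with probability at least $1/2$.

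When they do, Lemma 5 joins the route for each $N$ to the route for $N+1$ during $[t_{N+1},t_{N+2}]$. Thus, with positive probability, some fixed bond of $[1,N_0]$ starts a route that lasts forever and stays in $[1,N]$ up to time $t_{N+1}$. Forced moves lead from bond 1 to that bond with positive probability.

By the strong Markov property, there is therefore an $\alpha>0$, depending on $g$, with the following property. For every $t$ there is a $T$ such that, with probability at least $\alpha$, a route from bond 1 lasts until time $t$ using only the marks in $[1,T]$. Given $s$, take $t$ so large that site 1 has at least $s$ marks by time $t$ with probability at least $1-\alpha/4$. Lemma 3 gives $\Delta_m^s\ge\alpha/2$ for $M_\infty$, and also for $M_d$ whenever $d\ge32\cdot64^s\log(8/\alpha)$.

For the second part, let $N=\lfloor c_1\log(1/\epsilon)\rfloor$ and $D=D([1,N])$, where $c_1\le1/2$. If $D\ge c_2N/\log N$, then (5) with $k=N$ gives $\tau_g(\eta_0,\epsilon)\ge2^D$, as required.

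Suppose instead that $D<c_2N/\log N$, and put $t=2^{N/2}/g(1)$. If $c_2$ is small and $N$ is large, Lemma 6 shows that $[1,N]$ fails on $[0,t]$ with probability at most $1/2$. Some fixed bond therefore starts a route of duration $t$ with probability at least $1/(2N)$. By (9), forced moves lead from bond 1 to that bond with probability at least $e^{-CN}$. The probability of fewer than $2^{N/2-1}$ marks by time $t$ is at most $\exp(-2^{N/2}/8)$.

Lemma 3, with $T=N$ and $d$ large, now gives $\Delta_m^s\ge e^{-C'N}$ for all $s\le2^{N/2-1}$. This exceeds $\epsilon$ if $c_1$ is small. Hence $\tau_g(\eta_0,\epsilon)\ge2^{N/2-1}$ in this case. ■

The product of $M_\infty$ with the two-state chain is a single model that witnesses the theorem for every $g$, because the sampler acts on its two factors separately.

### 5.5 The undecayed sampler

The same lemmas apply to the usual problem of sampling the whole trajectory.

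**Theorem 4** *For every $\eta<1$ there are a positive periodic sequence $h$ and a constant $C(\eta)$ with the following property. On every model with mixing parameter at most $\eta$, the Gibbs sampler that picks site $k$ with probability proportional to $h(k)$ has $\Delta^s\le\epsilon$ whenever $\epsilon\le1/2$ and $s\ge C(\eta)\,T\log(T/\epsilon)$.*

*On $M_\infty$, the Gibbs sampler that picks sites uniformly has $\Delta^s\to1$ for $s=2^T$ as $T\to\infty$.*

**Proof:** Let $h$ be the sawtooth with $w_j=1$ and $m_j=m_*$. Its total rate on $[1,T]$ is at most $C(\eta)T$. By Lemma 2 with $\lambda=1$, some path in $[1,T]$ survives to time $t$ with probability at most $C(\eta)Te^{-pt/4}$. The first claim follows from (1).

For the second, give every site rate 1 and let $t=2^{T+1}$. By Lemma 4, with probability tending to 1 there is a route on $[0,t]$ and there are at least $2^T$ marks by time $t$. By Lemma 3, the average of $\phi(x_k^i)$ over $i$ then has a positive limit at some site $k$. This event has probability zero under $\pi$. ■

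The fast sampler can be obtained from the slow one by discarding updates at random, with probabilities that depend only on the site. At every site it keeps a fraction of the updates that is bounded below independently of $T$.

## 6 Conclusions

The mixing parameter alone guarantees polylogarithmic convergence of decayed MCMC, provided that the decay function is allowed to rise as well as fall. When the parameter is close to 1, no monotone decay gives such a guarantee. In particular, the convergence theorem for inverse polynomial decay does not extend to continuous state spaces under the assumption $\eta<1$ alone.

These are worst-case results, and we have not tested sawtooth decay experimentally. Its constants are large, since a ramp of order $m$ spans a factor $(2m)^m$. The model $M_\infty$ has no transition density. For the finite models $M_d$, our proof shows only that inverse polynomial decay needs $\Omega(\log d)$ steps at a fixed small error, whereas the sawtooth needs $O(1)$.

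Two quantitative questions remain. Our bounds on $\log\tau_g$ for the best monotone decay differ by a factor of order $(\log\log(1/\epsilon))^2$. We also do not know the value of $\eta$ at which inverse polynomial decay first fails.
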